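# All Worst Case Guarantees on Goods and Matroids under a Common Bound on Item Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ agents with additive utilities who share indivisible goods. Everyone values the whole set at 1 and each good at most $\alpha$. [Hill, 1987] determined the largest utility that can be promised equally to all agents. We determine all the vectors $(t_1,\dots,t_n)$ such that agent $i$ can be promised $t_i$, for every $n$ and every $\alpha$. Such a promise can always be kept if and only if it can be kept in at most $\lceil 1/\alpha\rceil+1$ explicit instances, in which the agents have the same utilities and all goods but at most one are identical. This yields the exact extension of Hill's bound to arbitrary entitlements. The characterization also holds when the agents choose a common base of a matroid. Its proof gives a polynomial time protocol in which an agent may trade one picking turn for two later ones.

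## 1 Introduction

[Hill, 1987] and [Demko and Hill, 1988] asked how much utility can be promised to $n$ agents before their preferences are known. Utilities are additive and normalized to 1, and no good is worth more than $\alpha$ to anyone. The best promise is an explicit function $V_n(\alpha)$. [Markakis and Psomas, 2011] replaced $\alpha$ by each agent's own largest value $\alpha_i$. [Gourvès *et al.*, 2013] extended the problem to the choice of a common base in a matroid. They formulated its goal as a *vector* of guarantees, one per agent, and supplied one such vector, $(W_n(\alpha_i))_i$.

This formulation suggests a question which, to our knowledge, has not been asked: *given $\alpha$, what are all the vectors that can be guaranteed?* The answer is needed whenever the agents have unequal rights. For divisible goods, it is the simplex $\sum_i t_i\le 1$. For indivisible goods, Hill's theorem describes only the vectors with equal coordinates.

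There is an evident obstruction. If there are $m\ge 1/\alpha$ identical goods, then agent $i$ needs $\lceil mt_i\rceil$ of them, so $\sum_i\lceil mt_i\rceil\le m$. One would expect many other obstructions, since goods of different sizes lead to bin covering problems, and since the agents may disagree on the sizes.

We show that there is just one more. Let $q=\lceil 1/\alpha\rceil$. A vector $t$ can be guaranteed if and only if

$$\sum_{i}\lceil mt_i\rceil\le m\qquad\text{for } m=q,\dots,2q-1, \tag{1}$$

$$t_j+\alpha\sum_{i\ne j}\lceil t_i/\alpha\rceil\le 1\qquad\text{for some agent } j. \tag{2}$$

Condition (2) comes from the instance with as many goods of value $\alpha$ as possible, and it follows from (1) when $1/\alpha$ is an integer. In that case, the worst case allocation problem is exactly a problem of apportionment.

The result holds for matroids as well, and it is constructive. Our protocol gives $t_i$ to every agent $i$ who follows it and whose values are at most $\alpha$, whatever the others do. Throughout, $\alpha$ is an upper bound common to the agents. We do not characterize what can be guaranteed from personal bounds or from exact largest values.

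Section 2 reviews earlier work. Section 3 relates matroids to picking sequences, and Section 4 states the problem. Section 5 contains the protocol, the characterization and the formula for unequal entitlements. Section 6 gives two extensions and shows that personal bounds behave differently.

## 2 Related work

The work on Hill's bound concerns agents with equal rights. The functions $W_n$ of [Gourvès *et al.*, 2013; 2015] improve on $V_n$ by using the exact value of the largest item. For bads, [Li *et al.*, 2024] compute the exact worst case share, and [Li *et al.*, 2026] prove that all agents can receive it simultaneously. Nearly uniform instances provide tight examples in this literature, and [Li *et al.*, 2024] observe that about $2/\alpha$ items suffice for the worst case.

For unequal entitlements $w_i$ summing to 1, several sufficient conditions are known. Weighted proportionality up to one item [Aziz *et al.*, 2020] gives $w_i-\alpha$ to agent $i$. The results of [Chakraborty *et al.*, 2022] give $w_i(1-(n-1)\alpha)$, so every vector with $\sum_i t_i\le 1-(n-1)\alpha$ can be guaranteed. The bidding game of [Babaioff *et al.*, 2021] gives $w_i/(2-w_i)$ when $\alpha\le w_i$. Conditions (1) and (2) are both sufficient and necessary.

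We borrow three ideas. Picking sequences reduce an instance to one in which all agents rank the goods alike [Bouveret and Lemaître, 2016]. Apportionment methods [Balinski and Young, 2001] can be read as picking sequences [Chakraborty *et al.*, 2021]. Finally, repeatedly merging the two smallest weights is the rule of [Huffman, 1952], and it is known to balance the merged weights within a factor of two (see, e.g., [Cicalese *et al.*, 2018]). The main new ingredient is a folded picking sequence which meets the targets on all such balanced weights at once (Lemma 4).

## 3 Matroids

A matroid $\mathcal M=(X,\mathcal F)$ is a finite set $X$ with a nonempty family $\mathcal F$ of *independent* subsets. This family is closed under taking subsets and has the exchange property: if $F,F'\in\mathcal F$ and $|F|<|F'|$, then $F\cup\{e\}\in\mathcal F$ for some $e\in F'\setminus F$. The maximal independent sets, or *bases*, all have the same size $r$. The greedy algorithm finds a base of maximum weight. We refer to [Oxley, 1992] for these facts, and we assume that independence is tested in polynomial time $\theta$.

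Let $N=\{1,\dots,n\}$. A *profile* of length $m$ is a vector $x$ with $x_1\ge\dots\ge x_m\ge0$ and $\sum_k x_k=1$. A *word* is a sequence $s=s_1\cdots s_m$ of letters from $N$, where $s_k$ is the agent who holds turn $k$. We write

$$\nu_i(s,k)=|\{\ell\le k: s_\ell=i\}|,\qquad x(s,i)=\sum_{k:\,s_k=i}x_k .$$

To *play* a word of length $r$ is to start from the empty set and, for $k=1,\dots,r$, let agent $s_k$ add an element which preserves independence. The outcome is a base $B_1\cup\dots\cup B_n$, where $B_i$ consists of the elements added by agent $i$. The next lemma uses the same exchange argument as Lemma 1 of [Gourvès *et al.*, 2013].

**Lemma 1** *Suppose that the utilities of agent $i$ for the elements of some base $B^*$, once sorted, form the profile $x$. If a word $s$ of length $r$ is played and she always adds her best feasible element, then her total utility for $B_i$ is at least $x(s,i)$.*

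**Proof.** Before turn $k$, the current set has $k-1$ elements. Her $k$ best elements of $B^*$ form an independent set, so one of them can be added. It is worth at least $x_k$. □

## 4 The model

An instance consists of a matroid and a nonnegative additive utility $u_i$ on $X$ for each $i\in N$. Let $B_i^*$ be the base found by the greedy algorithm for $u_i$. Utilities are normalized so that $u_i(B_i^*)=1$. The *profile of agent $i$* is the sorted list of her utilities for the elements of $B_i^*$. Let $\alpha_i=\max_{\{e\}\in\mathcal F}u_i(e)$.

We fix $\alpha\in(0,1]$ and $q=\lceil1/\alpha\rceil$, so that

$$(q-1)\alpha<1\le q\alpha .$$

An instance is *$\alpha$-bounded* if $\alpha_i\le\alpha$ for all $i$. Note that $r\ge q$ as soon as one agent has $\alpha_i\le\alpha$.

**Definition 1** *A vector $t\in[0,1]^n$ is* met *in an instance if some base $B$ satisfies $u_i(B)\ge t_i$ for all $i\in N$. We denote by $T_n(\alpha)$ the set of vectors which are met in every $\alpha$-bounded instance.*

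Allocating goods is a special case. The elements are the pairs $(g,i)$, meaning that good $g$ goes to agent $i$. A set is independent if no good appears twice in it, and only agent $i$ derives utility from $(g,i)$.

For $a\in(0,1]$, let $J(a)$ be the instance with $\lfloor1/a\rfloor$ goods worth $a$ to everyone, and one *remainder* good worth $1-a\lfloor1/a\rfloor$ to everyone. It is $\alpha$-bounded whenever $a\le\alpha$.

## 5 Technical results

**Definition 2** *A vector $t\in[0,1]^n$ is* admissible *if it satisfies (1) and (2).*

We first put (2) in a more convenient form.

**Property 1** *Let $c_1,\dots,c_n$ be integers with $c_i\ge qt_i$ and $\sum_i c_i=q$. Then (2) holds if and only if*

$$t_j\le 1-(q-c_j)\alpha\quad\text{for some } j\in N. \tag{3}$$

**Proof.** Since $\lceil t_i/\alpha\rceil\le\lceil qt_i\rceil\le c_i$, (3) implies (2). Conversely, let $j$ satisfy (2). If $\lceil t_i/\alpha\rceil=c_i$ for all $i\neq j$, then $j$ satisfies (3). Otherwise, some agent $i$ has

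$$t_i\le(c_i-1)\alpha=(q-1)\alpha-(q-c_i)\alpha<1-(q-c_i)\alpha,$$

and this agent satisfies (3). □

Our protocol starts from a word of length $q$ which depends only on $t$ and $\alpha$. Algorithm 1 builds it. It apportions $2q-1$ seats one after the other. The first $q$ seats determine how many turns each agent has, and the later seats determine the order of the turns.

**Algorithm 1** FOLD

**Require:** $\alpha$ and an admissible vector $t$

1. Let $\sigma$ consist of $\lceil qt_i\rceil$ copies of each letter $i$, in any order.
2. For $m=q+1,\dots,2q-1$, append to $\sigma$ exactly $\lceil mt_i\rceil-\lceil(m-1)t_i\rceil$ copies of each letter $i$.
3. Append arbitrary letters until $\sigma$ has length $2q-1$. Set $c_i\leftarrow\nu_i(\sigma,q)$.
4. Let $s$ consist of the last $q-1$ letters of $\sigma$. For each $i$, delete from $s$ all occurrences of $i$ beyond the first $c_i$.
5. Append letters to $s$ until each $i$ occurs exactly $c_i$ times.
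6. If $\alpha>2/(2q-1)$, choose $j$ satisfying (3) and move its last occurrence to the end of $s$.
7. Return $s$.

By (1), the letters written up to stage $m$ lie in the first $m$ positions of $\sigma$. Thus step 3 is possible, and

$$\nu_i(\sigma,m)\ge mt_i\qquad(q\le m\le 2q-1). \tag{4}$$

In particular $c_i\ge qt_i$. As $\sum_i c_i=q$, the word $s$ has length $q$, and Property 1 provides the agent $j$ of step 6. In that step $q\alpha>1$, so (3) forces $c_j\ge1$, and $j$ does occur in $s$.

The agents then lengthen this word to $r$ letters. For a profile $x$ of length $m+1$, let $h(x)$ be the profile of length $m$ obtained by replacing $x_m$ and $x_{m+1}$ by their sum and sorting.

**Algorithm 2** TRADE

**Require:** $\alpha$, an admissible vector $t$, and an instance with $r\ge q$

1. Each agent $i$ computes her profile $x^{i,r}$, and then $x^{i,m}\leftarrow h(x^{i,m+1})$ for $m=r-1,\dots,q$.
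2. $s\leftarrow$ FOLD$(\alpha,t)$.
3. For $m=q,\dots,r-1$:
   - For $k=1,2,\dots$, ask agent $s_k$ whether she trades turn $k$ for two turns at the end, until someone accepts. The holder of turn $m$ must accept.
   - Agent $i$ accepts at turn $k$ if and only if $x_m+x_{m+1}\ge x_k$, where $x=x^{i,m+1}$.
   - Delete the accepted turn from $s$ and append two copies of its letter.
4. Play $s$, each agent adding her best feasible element, and return the resulting base.

The acceptance rule always holds at $k=m$, so it agrees with the obligation to accept there. In step 4, each agent scans her sorted list of elements only once. Hence TRADE runs in $O(n|X|(\log|X|+\theta)+nr^2)$ operations.

**Example 1** *Let $\alpha=1/4$ and $t=(1/4,3/5)$. For $m=4,5,6,7$, the two agents need $(1,3)$, $(2,3)$, $(2,4)$ and $(2,5)$ identical goods, so $t$ is admissible.* FOLD *builds $\sigma=1222122$ and returns $s=1222$.*

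*Take six goods which both agents value at $(21,21,17,17,12,12)$, in hundredths. Merging gives $(24,21,21,17,17)$ and then $(34,24,21,21)$. Agent 1 trades turn 1 because $17+17\ge24$, and the word becomes $22211$. Next, agent 2 trades turn 1 because $12+12\ge21$, and the word becomes $221122$. The agents receive 34 and 66.*

*Giving one agent a block of the best goods, as in [Markakis and Psomas, 2011; Gourvès et al., 2013], cannot meet $t$ here. None of the partial sums $21,42,59,76,88$ lies in $[25,40]$ or in $[60,75]$.*

*No word fixed in advance guarantees $t$ either. Consider seven goods and identical utilities. The profiles which are uniform on 4, 5 or 7 goods force agent 1 to hold exactly turn 5 and one turn $k\le4$. If $k\le2$, the profile $(\frac14,\frac14,\frac16,\frac16,\frac16,0,0)$ leaves only $7/12$ to agent 2. If $k\geq 3$, the profile $(\frac14,\frac14,\frac1{10},\dots,\frac1{10})$ leaves only $1/5$ to agent 1.*

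Call a profile $x$ of length $m$ *regular* if $x_1\le\max\{\alpha,2x_m\}$. The analysis rests on three lemmas.

**Lemma 2** *If $x$ is regular, then so is $h(x)$.*

**Proof.** Let $x$ have length $m+1$ and let $y=h(x)$. Every entry of $y$ is at least $x_m$. Therefore

$$y_1\le\max\{x_1,\,x_m+x_{m+1}\}\le\max\{\alpha,2x_m\}\le\max\{\alpha,2y_m\}.\qquad\square$$

**Lemma 3** *Suppose that round $m$ of step 3 of* TRADE *turns $s$ into $s'$. If agent $i$ follows the acceptance rule, then $x^{i,m+1}(s',i)\ge x^{i,m}(s,i)$, whatever the other agents answer.*

**Proof.** Let $x=x^{i,m+1}$, $y=h(x)$ and $z=x_m+x_{m+1}$. Then $y_\ell$ is the $\ell$-th largest of the numbers $x_1,\dots,x_{m-1},z$. Let $k$ be the accepted turn, and let $\ell$ be any turn of agent $i$ in $s$.

Case 1: $\ell<k$. She keeps turn $\ell$. She refused the offer, so $z<x_\ell$, and thus $y_\ell=x_\ell$.

Case 2: $\ell=k$. She receives turns $m$ and $m+1$, which are worth $z$. She accepted, so $z\ge x_\ell$. Only $x_1,\dots,x_{\ell-1}$ can exceed $z$, and thus $y_\ell\le z$.

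Case 3: $\ell>k$. Her turn becomes turn $\ell-1$. Only $x_1,\dots,x_{\ell-2}$ and $z$ can exceed $x_{\ell-1}$, and thus $y_\ell\le x_{\ell-1}$.

Summing over her turns gives the result. □

**Lemma 4** *If $t$ is admissible, the word $s$ returned by* FOLD *satisfies $y(s,i)\ge t_i$ for every $i\in N$ and every regular profile $y$ of length $q$.*

**Proof.** We first show that

$$c_i+\nu_i(s,k)\ge(q+k)t_i\qquad(i\in N,\ 1\le k\le q-1). \tag{5}$$

The letters among $\sigma_{q+1},\dots,\sigma_{q+k}$ which survive step 4 lie in the first $k$ positions of $s$. So, after step 5,

$$\nu_i(s,k)\ge\min\{c_i,\ \nu_i(\sigma,q+k)-c_i\}.$$

By (4), both $2c_i$ and $\nu_i(\sigma,q+k)$ are at least $(q+k)t_i$. Hence (5) holds at this point.

Suppose that step 6 is executed. It decreases no count $\nu_i(s,k)$ with $i\ne j$. A count $\nu_j(s,k)$ either is unchanged or becomes $c_j-1$. From (3) and $\alpha>2/(2q-1)$, we get

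$$t_j\le1-\frac{2(q-c_j)}{2q-1}=\frac{2c_j-1}{2q-1}.$$

Thus $c_j+(c_j-1)\ge(q+k)t_j$ for all $k\le q-1$, and (5) still holds.

Now fix an agent $i$ and let $g(k)=\nu_i(s,k)-kt_i$. Since $\nu_i(s,q)=c_i\ge qt_i$, inequality (5) gives

$$g(q)\ge0,\qquad g(k)\ge-g(q)\quad(1\le k\le q-1). \tag{6}$$

As the entries of $y$ sum to 1, summation by parts yields

$$y(s,i)-t_i=y_q\,g(q)+\sum_{k=1}^{q-1}(y_k-y_{k+1})\,g(k). \tag{7}$$

Case 1: $y_1\le2y_q$. By (6) and (7),

$$y(s,i)-t_i\ge\bigl(y_q-(y_1-y_q)\bigr)g(q)\ge0 .$$

Case 2: $y_1>2y_q$. Then $q\ge2$, and $y_1\le\alpha$ by regularity. We deduce $\alpha>2y_q\ge2(1-(q-1)\alpha)$, that is, $\alpha>2/(2q-1)$. So step 6 has been executed, and the last letter of $s$ is $j$.

(a) If $i=j$, the other agents hold $q-c_j$ turns, each worth at most $\alpha$. By (3), $y(s,j)\ge1-(q-c_j)\alpha\ge t_j$.

(b) If $i\ne j$, then $g(q-1)=g(q)+t_i\ge0$. We drop the term $k=q-1$ from (7) and apply (6) to the others:

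$$y(s,i)-t_i\ge(y_q+y_{q-1}-y_1)\,g(q).$$

This is nonnegative because $y_{q-1}+y_q\ge1-(q-2)\alpha>\alpha\ge y_1$. □

**Theorem 1** *Let $t$ be admissible and let $r\ge q$.* TRADE *returns in polynomial time a base, partitioned into $B_1,\dots,B_n$, such that $u_i(B_i)\ge t_i$ for every agent $i$ with $\alpha_i\le\alpha$. Her guarantee remains valid if the other agents answer the offers and choose their feasible elements arbitrarily.*

**Proof.** The profile $x^{i,r}$ is regular because $\alpha_i\le\alpha$. By Lemma 2, so is $x^{i,q}$. Let $s$ be the initial word and $s^*$ the final one. Lemmas 1, 3 and 4 give, in this order,

$$u_i(B_i)\ge x^{i,r}(s^*,i)\ge x^{i,q}(s,i)\ge t_i.\qquad\square$$

We can now state the characterization.

**Theorem 2** *Let $n\ge1$, $\alpha\in(0,1]$ and $q=\lceil1/\alpha\rceil$. For $t\in[0,1]^n$, the following are equivalent.*

*(a) $t\in T_n(\alpha)$.*

*(b) $t$ is met in every $\alpha$-bounded instance of allocating indivisible goods.*

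*(c) $t$ is met in $J(\alpha)$ and in $J(1/m)$ for $m=q,\dots,2q-1$.*

*(d) $t$ satisfies (1) and (2).*

**Proof.** The implications (a) ⇒ (b) ⇒ (c) only restrict the class of instances, and (d) ⇒ (a) follows from Theorem 1.

Assume (c). In $J(1/m)$, agent $i$ receives at least $\lceil mt_i\rceil$ of the $m$ goods of positive value, which gives (1). In $J(\alpha)$, let $j$ be the agent who receives the remainder. Every other agent $i$ receives at least $\lceil t_i/\alpha\rceil$ goods of value $\alpha$. What is left is worth at least $t_j$, which gives (2). □

**Example 2** *For two agents and $\alpha=1/q$, a vector is guaranteed if and only if the interval $[t_1,1-t_2]$ contains a multiple of $1/m$ for each $m=q,\dots,2q-1$. The maximal vectors of $T_2(1/4)$ are therefore*

$$(0,1),\quad(\tfrac17,\tfrac34),\quad(\tfrac16,\tfrac57),\quad(\tfrac15,\tfrac23),\quad(\tfrac14,\tfrac35),\quad(\tfrac25,\tfrac12)$$

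*and their mirror images. Hill's theorem gives $(\frac25,\frac25)$, and the linear condition of Section 2 gives $t_1+t_2\le\frac34$.*

Let us turn to positive entitlements $w_1,\dots,w_n$ which sum to 1. List the numbers $k/w_i$, for $i\in N$ and $k=0,1,2,\dots$, with multiplicity, as $d_0\le d_1\le\cdots$. Ties are ordered arbitrarily. Let $a_i$ be the number of terms among $d_0,\dots,d_{q-1}$ which come from agent $i$. This is her number of seats when $q$ seats are apportioned by Adams's method.

**Corollary 1** *The largest $\rho$ such that every $\alpha$-bounded instance has a base worth at least $\rho w_i$ to each agent $i$ is*

$$\rho(w,\alpha)=\min\left\{\ \min_{q\le m\le2q-1}\frac{d_m}{m},\ \ \max_{j\in N}\frac{1-(q-a_j)\alpha}{w_j}\ \right\}.$$

*The same value is optimal for indivisible goods.*

**Proof.** Let $t=\rho w$. The integer $\lceil mt_i\rceil$ counts the $k\ge0$ with $k/w_i<m\rho$. So $\sum_i\lceil mt_i\rceil\le m$ if and only if $d_m\ge m\rho$, and (1) says that $\rho$ is at most the first expression.

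When (1) holds, all the terms smaller than $q\rho$ are among $d_0,\dots,d_{q-1}$, so $a_i\ge qt_i$. By Property 1 with $c_i=a_i$, condition (2) then says that $\rho$ is at most the second expression. Theorem 2 concludes the proof. □

For equal entitlements, $d_m=n\lfloor m/n\rfloor$, and $\rho(w,\alpha)/n$ is Hill's function $V_n(\alpha)$. For $w=(\frac12,\frac13,\frac16)$ and $\alpha=\frac16$, the terms $d_6,\dots,d_{11}$ are $6,6,6,8,9,10$, and $\rho=3/4$. The best common factor given by the three bounds of Section 2 with these entitlements is $2/3$.

## 6 Discussion

Theorem 2 also holds in Hill's original setting, where a measurable space is partitioned among probability measures $\mu_1,\dots,\mu_n$ whose atoms have mass at most $\alpha$. Indeed, a finite measure space can be split into finitely many sets, each of which is an atom or has measure at most $\alpha$ [Dunford and Schwartz, 1958, Lemma IV.9.7]. Take such a partition for each $\mu_i$. The cells of their common refinement are the goods of an $\alpha$-bounded instance. Conversely, the instances $J(a)$ are themselves measure spaces.

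TRADE is also useful to an agent with $\alpha_i>\alpha$. Let $x$ be her profile, and let $z$ be the largest number such that $\alpha\sum_k\min\{x_k,z\}\ge z$. This is her truncated proportional share at entitlement $\alpha$ [Babaioff *et al.*, 2021]. If $z>0$, she can play with the utilities $\min\{u_i(e),z\}$. Truncation preserves the greedy order, so $B_i^*$ remains optimal, with value at least $z/\alpha$. After normalization, her values are at most $\alpha$. Theorem 1 then gives her at least $t_iz/\alpha$.

With personal bounds, uniform profiles are no longer the worst case. Take $t=(\frac15,\frac14,\frac13)$ with $\alpha_1\le\frac12$ and $\alpha_2,\alpha_3\le\frac13$. The inequality in (1) holds for $m=3,4,5$, hence for all $m\ge3$ by subadditivity of the ceiling. Build $\sigma$ as in FOLD with $q=3$, starting with the letter 1 and continuing through all $m$. By Lemma 1, playing its first $r$ letters meets $t$ whenever each profile respects its bound and is uniform on its support. Now take four goods, which agent 1 values at $(\frac12,\frac16,\frac16,\frac16)$ and the others at $(\frac13,\frac29,\frac29,\frac29)$. The two agents who miss the first good need two goods each, so $t$ is not met.

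Describing the guaranteed vectors under personal bounds remains open. We also leave open the analogue of Theorem 2 for bads, where identical items impose the conditions $\sum_i\lfloor mt_i\rfloor\ge m$.
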